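\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ds}{d_{\mathrm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Measurement Complexity of One-bit Compressed Sensing for Every Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many Gaussian one-bit measurements are needed to recover the signals produced by a given generative model. For every continuous generator with range $\cS$ on the unit sphere, the number that is necessary and sufficient for uniform recovery to accuracy $\epsilon$ is, up to universal constants,
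$\epsilon^{-1}\log N(\cS,\epsilon)+\epsilon^{-3}w_\epsilon(\cS)^2$.
Here, $N$ is the packing number and $w_\epsilon$ is the largest Gaussian width of the part of $\cS$ in a ball of radius $\epsilon$. The converse holds for each individual generator and against all decoders, and no logarithmic factor is lost. We also give an algorithm that attains the optimal error for every generator, even under adversarial sign flips, using $\lceil\log_2 m\rceil$ projections onto the range for $m$ measurements. Furthermore, we extend the characterization to arbitrary subsets of the sphere, and we determine the distortion of the Gaussian binary embedding set by set. The main new tool is an inequality stating that a random halfspace lowers the squared Gaussian width of any subset of the unit ball, convex or not, by at most a constant on average.
\end{abstract}

\section{Introduction}
One-bit compressed sensing (CS) recovers the direction of a signal from the signs of its linear measurements~\cite{bb}. Recovery from few signs is possible when the signal belongs to a known set of low complexity. Early work took this to be the set of sparse vectors. Following~\cite{bora}, it is now often the range of a trained generative model, which is non-convex and has no prescribed shape.

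Kafle, Joseph, and Varshney~\cite{kjv} study this setting with Gaussian measurements. They maximize a correlation over the range of the generator, and their bound for Euclidean error $\epsilon$ is of order $\epsilon^{-4}$ times a function of the network parameters. Such bounds treat all generators with the same parameters alike, although their ranges can be very different. The question behind them is how many measurements \emph{a given generator} needs, and which algorithm succeeds with that many. In this paper, we answer both parts up to universal constants.

\subsection{Related Literature}
Each measurement cuts the signal set by a hyperplane, so the achievable accuracy is the diameter of the largest cell of a random tessellation. Plan and Vershynin~\cite{pv13,pv14} bounded it for general sets through the Gaussian width. Oymak and Recht~\cite{or} found the sharper sufficient condition that combines metric entropy with a local width; see also~\cite{bl,dm,cy}. For Lipschitz generators, Liu \emph{et al.}~\cite{liu} showed that the dependence on accuracy is $\epsilon^{-1}$ up to logarithms.

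The known converses concern particular sets. Counting the cells in a subspace gives a lower bound for sparse vectors~\cite{jlbb}, and a specially constructed generator gives one for the class of Lipschitz models~\cite{liu}. Chen, Mazumdar, and Yuan~\cite{cmy} recently proved that the error exponent $1/3$ is optimal for approximately sparse vectors, up to logarithms. Bounds for random signals in terms of approximate covering numbers appear in~\cite{mwl}. We are not aware of an earlier converse that matches the upper bounds for a general set.

On the algorithmic side, binary iterative hard thresholding is nearly optimal for sparse vectors~\cite{mm}. Chen and Yuan~\cite{cy} showed that projected gradient descent matches the known upper bounds for star-shaped sets up to logarithms. Whether these guarantees can be improved for a given set depends on the missing converse.

A related problem asks when Hamming distances approximate all geodesic distances to within $t$. The general sufficient conditions in~\cite{pv14} and~\cite{or} scale as $t^{-6}$ and, up to logarithms, $t^{-4}$ times the squared width. The conjectured scaling $t^{-2}$ was disproved in~\cite{dms} for shifted hyperplanes and in~\cite{ds} on the sphere, where an example needs $t^{-3}$.

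\subsection{Our Contributions}
We obtain three results.
\begin{itemize}
\item\emph{Measurement complexity:} We characterize the number of Gaussian one-bit measurements needed for uniform recovery, for every continuous generator (Theorem~\ref{thm:main}). We then treat arbitrary signal sets and individual signals (Theorem~\ref{thm:sets}).
\item\emph{Optimal algorithm:} We show that minimizing reweighted versions of the cost function of~\cite{kjv} attains the optimal error for every generator, and tolerates sign flips, optimization error, and representation error (Theorem~\ref{thm:alg} and Corollary~\ref{cor:opt}).
\item\emph{Binary embeddings:} We give a two-sided formula for the distortion of a Gaussian tessellation of a given set (Theorem~\ref{thm:emb}). It shows that the scaling $t^{-3}$ is the worst possible.
\end{itemize}

\subsubsection*{Notation}
The symbols $C,c$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\cB(x,r)$ for the closed ball, and $v_+=\max(v,0)$. We set $\sign(v)=1$ for $v>0$ and $-1$ otherwise. The letter $g$ denotes a standard Gaussian vector or scalar. The Gaussian width of a bounded set is $w(\cT)=\E\sup_{x\in\cT}\ip gx$, with $w(\emptyset)=0$. The packing number $N(\cT,r)$ is the largest size of a subset whose pairwise distances exceed $r$. An \emph{$r$-net} is a subset of this kind with maximal size, so every point of $\cT$ is within $r$ of it.

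\section{System Model and the Reweighted Generative Model-Based Algorithm}
Let $\cS$ be a compact subset of the unit sphere in $\R^n$, $n\ge2$, and let $A\in\R^{m\times n}$ have rows $a_1,\ldots,a_m$. The noiseless measurements of $x^*\in\cS$ are $\sign(Ax^*)$. We define
\begin{equation}
E_m(\cS)=\sup\{\|x-x'\|: x,x'\in\cS,\ \sign(Ax)=\sign(Ax')\}.
\end{equation}
A decoder that returns any consistent point of $\cS$ has error at most $E_m(\cS)$. Conversely, every decoder has worst-case error at least $E_m(\cS)/2$. Thus, $E_m(\cS)$ is the optimal uniform error up to a factor of two.

For unit vectors, $\dH(x,x')$ denotes the fraction of rows for which $\sign\ip{a_i}x\ne\sign\ip{a_i}{x'}$. We say that these rows \emph{separate} $x$ and $x'$. For Gaussian rows, the mean of $\dH(x,x')$ is $\ds(x,x')=\pi^{-1}\arccos\ip x{x'}$, and
\begin{equation}\label{eq:geo}
\|x-x'\|/\pi\le\ds(x,x')\le\|x-x'\|/2 .
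\end{equation}

We allow two kinds of noise. Let $\eta_1,\ldots,\eta_m$ be independent signs, independent of $A$, with $\PP\{\eta_i=1\}=\alpha\in(1/2,1]$, and put $\lambda=2\alpha-1$. The observation $y\in\{\pm1\}^m$ satisfies
\begin{equation}\label{eq:model}
y_i=\eta_i\sign\ip{a_i}{x^*}\quad\text{for all but at most $\tau m$ indices $i$.}
\end{equation}
The exceptional indices may be chosen by an adversary who knows $A$, $\eta$, and $x^*$.

Now let $\cS$ be the range of a generator $G$. Our algorithm starts from any $x_0\in\cS$. For $k=0,1,\ldots,\lceil\log_2m\rceil-1$, it sets $\sigma_k=2^{-k}$ and computes
\begin{equation}\label{eq:b}
b_k=(1-\sigma_k^2)x_k+\frac{\sqrt{\pi/2}}{\lambda m}\sum_{i=1}^m y_i\,\psi_{\sigma_k}(\ip{a_i}{x_k})\,a_i,
\qquad \psi_\sigma(v)=\exp\Big(-\frac{(1-\sigma^2)v^2}{2\sigma^2}\Big).
\end{equation}
It then finds $x_k^+=G(z)$ minimizing the cost
\begin{equation}\label{eq:cost}
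\|G(z)\|^2-2\ip{b_k}{G(z)}
\end{equation}
to within an additive error $\delta$. If $\|x_k^+-x_k\|\le2\sigma_k$, it sets $x_{k+1}=x_k^+$, and otherwise $x_{k+1}=x_k$. The output $\hat x$ is the last iterate.

For $k=0$, all weights equal one and \eqref{eq:cost} is the cost function of~\cite{kjv}. Later steps emphasize the hyperplanes that pass close to the current estimate. This kind of localization comes from the learning of halfspaces~\cite{abl}, and the Gaussian weights come from~\cite{dks}. The acceptance rule limits the effect of steps whose scale is too fine for the data, so the algorithm needs to know neither $\tau$ nor the complexity of $\cS$. As in~\cite{kjv}, we assume that \eqref{eq:cost} can be minimized approximately, and we do not bound the time this takes.

\section{Theoretical Analysis: Measurement Bound}
We work under two assumptions.
\begin{itemize}[leftmargin=0cm]
\item[] \emph{Assumption 1:} The set $\cS$ is the range of a continuous map $G$ from a closed ball in $\R^s$ to the unit sphere in $\R^n$.
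\item[] \emph{Assumption 2:} The entries of $A$ are independent standard Gaussian variables.
\end{itemize}
The normalization in Assumption 1 reflects that signs carry no amplitude. We use this assumption only through the compactness and connectedness of $\cS$. For a nonempty bounded set $\cT$, we define
\begin{equation}\label{eq:D}
w_r(\cT)=\sup_{x\in\cT}w\big(\cT\cap\cB(x,r)\big),\qquad
D(\cT,r)=1+\log N(\cT,r)+\frac{w_r(\cT)^2}{r^2}.
\end{equation}
Our main result states that $D(\cS,\epsilon)/\epsilon$ measurements are both sufficient and necessary.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le\diam(\cS)/4$.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge CD(\cS,\epsilon)/\epsilon$, then $\PP\{E_m(\cS)<\epsilon\}\ge1-Ce^{-c\epsilon m}$.
\item For every $m$, we have $\PP\{E_m(\cS)<\epsilon\}\le C\epsilon m/D(\cS,\epsilon)$.
\end{enumerate}
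\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The algorithm succeeds with the same number of measurements.

\begin{theorem}\label{thm:alg}
Suppose that Assumptions 1 and 2 hold and $D(\cS,\epsilon)\le\epsilon m$. With probability at least $1-Ce^{-\epsilon m}$, simultaneously for all $x^*\in\cS$ and all $y$ satisfying \eqref{eq:model},
\begin{equation}\label{eq:alg}
\|\hat x-x^*\|\le C\lambda^{-2}(\epsilon+\tau)+C\sqrt\delta .
\end{equation}
For a fixed unit vector $x^*\notin\cS$, the same bound holds with $\tau$ replaced by $\tau+\min_{x\in\cS}\|x-x^*\|$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

To express the two theorems in terms of the error, we define the critical radius
\begin{equation}
\epsilon_m=\inf\{r>0:D(\cS,r)\le rm\}.
\end{equation}

\begin{cor}\label{cor:opt}
Suppose that Assumptions 1 and 2 hold, $\alpha=1$, and $\delta=0$. Let $e^*=\min\{\epsilon_m+\tau,\diam(\cS)\}$. With probability at least $0.9$, the algorithm has error at most $Ce^*$ for all $x^*\in\cS$ and $y$ satisfying \eqref{eq:model}, while every decoder has error at least $ce^*$ for some such $x^*$ and $y$.
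\end{cor}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

\subsection{Discussion}
The entropy and the width in \eqref{eq:D} describe two ways in which recovery fails. If the entropy is large, there are so many well-separated locations that a short segment at one of them escapes all the hyperplanes. If the local width is large, one small neighborhood offers so many directions that some point in it imitates the signs of a point outside it. Theorem~\ref{thm:main} shows that either condition alone forces failure, and that there is no third obstruction.

Neither term can be dropped. For a great subsphere of dimension $k$, the entropy is of order $k\log(1/\epsilon)$ and the width term is of order $k$. For a great circle thickened by $\rho\le\epsilon$ in all directions, the entropy at scale $4\epsilon$ is of order $\log(1/\epsilon)$, whereas the width term is at least of order $n\rho^2/\epsilon^2$. Hence, detail much finer than the target accuracy can dictate the number of measurements.

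Sudakov's inequality gives $1/m\le\epsilon_m\le2/m+C(w(\cS)^2/m)^{1/3}$. If $G$ is $L$-Lipschitz on a ball of radius $r_0$, the volume bound and Dudley's integral~\cite{hdp} give $D(\cS,r)\le Cs\log(e+Lr_0/r)$. In that case,
\begin{equation}\label{eq:lip}
\epsilon_m\le C\,\frac sm\log\Big(e+\frac{Lr_0m}{s}\Big).
\end{equation}

\subsection{Extension to Arbitrary Signal Sets}
If $\cS$ is disconnected, a point matters at scale $r$ only when it has a competitor at that distance. We therefore define
\[
\cS_r(x)=\{x'\in\cS:r\le\|x-x'\|\le2r\},\qquad \cS_r=\{x\in\cS:\cS_r(x)\ne\emptyset\},
\]
and, with empty sets contributing zero,
\[
M(\epsilon)=\sup_{r\ge\epsilon}\frac{D(\cS_r,r)}{r},\qquad
M_x(\epsilon)=\sup_{r\ge\epsilon}\Big(\frac1r+\frac{w(\cS_r(x))^2}{r^3}\Big).
\]

\begin{theorem}\label{thm:sets}
Suppose that Assumption 2 holds, $\cS$ is any compact subset of the unit sphere, and $\epsilon>0$.
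\begin{enumerate}[label=(\roman*)]
\item If $m\ge CM(\epsilon)$, then $E_m(\cS)\le\epsilon$ with probability at least $0.99$. If $m\le cM(\epsilon)$, then $E_m(\cS)\ge\epsilon/2$ with probability at least $0.99$.
\item Fix a unit vector $x$, and consider the event that every $x'\in\cS$ with $\sign(Ax')=\sign(Ax)$ satisfies $\|x'-x\|<\epsilon$. Its probability is at least $0.99$ if $m\ge CM_x(\epsilon)$, and at most $0.01$ if $m\le cM_x(\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:sets}. \end{proof}

Part (ii) involves only widths around $x$. The global entropy in Theorem~\ref{thm:main} is thus the price of uniformity.

\subsection{Extension to Binary Embeddings}
We next consider the distortion $\Delta_m=\sup_{x,x'\in\cS}|\dH(x,x')-\ds(x,x')|$. For $t>0$, let
\begin{equation}
\rho_t(x,x')=\min\Big\{\sqrt{\|x-x'\|},\ \frac{\|x-x'\|}{\sqrt t}\Big\},\qquad
t_m=\inf\{t>0:\gamma_2(\cS,\rho_t)\le t\sqrt m\},
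\end{equation}
where $\gamma_2$ is Talagrand's functional (see Appendix~\ref{app:tools}). Being a concave increasing function of the distance, $\rho_t$ is a metric. Above scale $t$, it is equivalent to the metric of the hemisphere process of Bilyk and Lacey~\cite{bl}.

\begin{theorem}\label{thm:emb}
Suppose that Assumption 2 holds. Let $\cS$ be a compact subset of the unit sphere with diameter $\Lambda\ge1/m$, containing two points whose distance lies in $[\Lambda/10,1.9]$. Then,
\begin{equation}
c\min\{t_m,1\}\le\E\Delta_m\le C\min\{t_m,1\}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:emb}. \end{proof}

The two-point condition is used only in the lower bound. It excludes only sets made of two small, nearly antipodal clusters, such as $\{x,-x\}$, whose distortion is zero. Since $\rho_t\le\|\cdot\|/\sqrt t$, the theorem gives $\E\Delta_m\le C(w(\cS)^2/m)^{1/3}$. Therefore, the example in~\cite{ds} is extremal.

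\subsection{Comparison With the Results in \cite{kjv,or,cy,cmy}}
The guarantee in~\cite{kjv} is for a fixed signal, and its Euclidean error decays as $m^{-1/4}$. For Lipschitz generators with normalized outputs, Theorem~\ref{thm:alg} and \eqref{eq:lip} give $m^{-1}\log m$, uniformly over the range. On the other hand, the representation error has coefficient one in~\cite{kjv} and a larger constant here.

The sufficient conditions in~\cite{or,cy} contain an entropy and a local width evaluated at scale $\epsilon/\sqrt{\log(1/\epsilon)}$. Up to this logarithm, part (i) of Theorem~\ref{thm:main} is due to these works. The main novelty is part (ii), which shows that the bound is attained by every connected set. The lower bounds of~\cite{cmy} establish this, up to logarithms, for approximately sparse models, where the width term dominates.

Our converse adds one hyperplane at a time, as in Talagrand's analysis of the binary perceptron~\cite{tal99}. For convex cones, the effect of a random halfspace can be read from the kinematic formula~\cite{almt}, but this does not apply to the range of a generator. Lemma~\ref{lem:cut} supplies a substitute for arbitrary sets. Applied to the discrete cube, it also recovers the linear order of the perceptron capacity lower bound~\cite{kr,tal99}.

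\section{Conclusion}
We determined the number of Gaussian one-bit measurements required by each generative model, and more generally by each signal set, up to universal constants. A short sequence of reweighted projections attains this limit. The same tools characterize the distortion of Gaussian binary embeddings. Our converses are specific to Gaussian matrices and do not limit matrices designed for a given set. We also do not claim that the dependence of \eqref{eq:alg} on $\lambda$ is optimal for every generator.

\appendices
\section{Toolbox}\label{app:tools}
The first four lemmas collect the published results that we use.

\begin{lemma}[\cite{hdp,blm,cha}]\label{lem:gauss}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item (Concentration) If $f$ is $r$-Lipschitz, then $\E e^{\theta(f(g)-\E f(g))}\le e^{\theta^2r^2/2}$ for all real $\theta$. Hence, subsets $\cT_1,\ldots,\cT_N$ of a ball of radius $r$ satisfy $w(\bigcup_j\cT_j)\le\max_jw(\cT_j)+r\sqrt{2\log N}$.
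\item (Sudakov) $r\sqrt{\log N(\cT,r)}\le Cw(\cT)$.
\item (Sudakov--Fernique) If two Gaussian processes satisfy $\E X_u=\E Y_u$ and $\E(X_u-X_v)^2\le\E(Y_u-Y_v)^2$ for all $u,v$, then $\E\sup X_u\le\E\sup Y_u$. In particular, orthogonal projections do not increase the width.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bernstein~\cite{blm}]\label{lem:bern}
Let $Y_i$ be independent copies of $Y$, where $\E|Y|^j\le j!\,v$ for all integers $j\ge2$. For $\ell>0$, we have $|m^{-1}\sum_{i\le m}Y_i-\E Y|\le C(\sqrt{v\ell}+\ell)$ with probability at least $1-2e^{-\ell m}$. If $0\le Y\le1$, one can take $v=\E Y$.
\end{lemma}

For a metric space, $\gamma_2(\cT,\rho)=\inf\sup_{x\in\cT}\sum_{j\ge0}2^{j/2}\diam(\mathcal A_j(x))$. The infimum is over successively finer partitions $\mathcal A_j$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $\mathcal A_j(x)$ is the part containing $x$.

\begin{lemma}[Generic chaining~\cite{tal}]\label{lem:chain}
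The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For Euclidean sets, $cw(\cT)\le\gamma_2(\cT,\|\cdot\|)\le Cw(\cT)$.
\item If $\cT$ contains $N$ points at mutual distances at least $r$, then $r\sqrt{\log N}\le C\gamma_2(\cT,\rho)$.
\item If maps $f_j:\cT\to\cT_j$ satisfy $\rho(x,x')\le\sum_{j=1}^2d_j(f_j(x),f_j(x'))$, then $\gamma_2(\cT,\rho)\le C\sum_{j=1}^2\gamma_2(\cT_j,d_j)$.
\item A finite class $\mathcal F$ of $\{0,1\}$-valued functions that contains $0$ satisfies
\[
\E\max_{f\in\mathcal F}\Big|\frac1m\sum_if(a_i)-\E f\Big|\le C\Big(\frac{\gamma_2(\mathcal F,L^2)}{\sqrt m}+\frac{\log|\mathcal F|}{m}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Bednorz--Lata\l a~\cite{bela}]\label{lem:BL}
Let $\cT\subset\R^m$ be bounded and $\beta=\E\sup_{v\in\cT}\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent uniform signs. Then, $\cT\subset\cT_1+\cT_2$ for some sets with $\sup_{v\in\cT_1}\|v\|_1\le C\beta$ and $\gamma_2(\cT_2,\|\cdot\|)\le C\beta$.
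\end{lemma}

Finally, $D$ changes by at most a constant factor when the scale does.

\begin{lemma}\label{lem:scale}
For $0<r'\le r$, we have $D(\cT,r)/5\le D(\cT,r')\le C(r/r')^2D(\cT,r)$.
\end{lemma}
\begin{proof}
Splitting $\cT\cap\cB(x,r)$ along an $r'$-net of $\cT$, Lemma~\ref{lem:gauss}(a) gives $w_r\le w_{r'}+r\sqrt{2\log N(\cT,r')}$. This implies the first inequality. Splitting $\cT$ along an $r$-net, Lemma~\ref{lem:gauss}(b) gives $\log N(\cT,r')\le\log N(\cT,r)+Cw_r^2/r'^2$. Together with $w_{r'}\le w_r$, this implies the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has four steps.
\begin{enumerate}[label={[\Alph*]},leftmargin=1cm]
\item Among the points within distance $r$ of a given signal, one measurement lowers the squared width of the surviving competitors by at most $Cr^3$ on average.
\item Among well-separated pairs of length at most $r$, one measurement lowers the logarithm of the number of unseparated pairs by at most $Cr$ on average.
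\item These two bounds imply part (ii).
\item A uniform bound on the rows whose hyperplanes pass near a signal implies part (i).
\end{enumerate}

\subsection{Effect of One Measurement on the Gaussian Width}
\begin{lemma}\label{lem:cut}
Let $\cT$ be a finite subset of the unit ball, $b\in\R$, and $\cT'=\{u\in\cT:\ip gu>-b\}$. Then,
\begin{equation}
w(\cT)^2-\E\,w(\cT')^2\le\Phi(b):=16\sum_{j\ge0}(j+1)^2e^{-(j+b)_+^2/4}.
\end{equation}
\end{lemma}
\begin{proof}
Write $w=w(\cT)$; we may assume $w>0$. Let $h$ be an independent copy of $g$, and put $f(h)=\max_{u\in\cT}\ip hu$. The idea is to rotate $h$ toward $g$ until its maximizer enters $\cT'$. An angle of order $1/w$ typically suffices, and it costs only about $1/w$ in the objective.

Let $J=\lfloor w/2\rfloor$ and $\theta_j=\arcsin(j/w)$ for $0\le j\le J$. For each $j$, the vectors
\[
h_j=h\cos\theta_j+g\sin\theta_j,\qquad g_j=g\cos\theta_j-h\sin\theta_j
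\]
are independent and standard Gaussian. Let $u_j$ maximize $\ip{h_j}{\cdot}$ over $\cT$, and set
\[
X_j=\ip g{u_j}=f(h_j)\sin\theta_j+\ip{g_j}{u_j}\cos\theta_j .
\]
Given $h_j$, the last term is centered Gaussian with variance at most $\cos^2\theta_j$. Lemma~\ref{lem:gauss}(a) therefore gives $\E e^{\theta(X_j-j)}\le e^{\theta^2/2}$ for all $\theta$. Consequently,
\begin{equation}\label{eq:Xj}
\|X_j-X_0\|_{L^2}\le j+2,\qquad \PP\{X_j\le-b\}\le e^{-(j+b)_+^2/2}.
\end{equation}
Moreover, $\ip{h_j}{u_j}\ge\ip{h_j}{u_0}$ and $\tan\theta_j\le2j/w$ imply
\begin{equation}\label{eq:loss}
f(h)-\ip h{u_j}\le\frac{2j}{w}|X_j-X_0|.
\end{equation}

Let $f'$ be the maximum of $\ip h\cdot$ over $\cT'$, where an empty $\cT'$ is replaced by a fixed point of $\cT$. Then, $\E[f'\mid g]=w(\cT')$. Also, $0\le f(h)-f'\le f(h)-\ip h{u'}$ for some $u'\in\cT$ depending only on $g$, so $\|f(h)-f'\|_{L^2}\le w+2$.

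If $X_0>-b$, then $f'=f(h)$. If the first index with $X_j>-b$ is $j\ge1$, then $u_j\in\cT'$ and $X_{j-1}\le-b$, and \eqref{eq:loss} bounds $f(h)-f'$. If there is no such index, then $X_J\le-b$. The Cauchy--Schwarz inequality and \eqref{eq:Xj} now give
\[
w-\E\,w(\cT')\le\sum_{j=1}^J\frac{2j(j+2)}{w}e^{-(j-1+b)_+^2/4}+(w+2)e^{-(J+b)_+^2/4}.
\]
The claim follows from $w^2-w(\cT')^2\le2w(w-w(\cT'))$ and $w\le2J+2$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $u$ be a unit vector and $\cT\subset\cB(u,r)$ a nonempty set of unit vectors. Then,
\begin{equation}
\PP\{\sign(Ax)\ne\sign(Au)\text{ for all }x\in\cT\}\le\frac{Crm}{1+w(\cT)^2/r^2}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $r\le2$ and, by approximating the width, that $\cT$ is finite. Let $p$ be the probability in question and $P$ the projection onto $u^\perp$. Put $\xi_i=\ip{a_i}u$, $g_i=\sign(\xi_i)Pa_i$, and $b_i=(1-r^2/2)|\xi_i|$. The $g_i$ are standard Gaussian in $u^\perp$ and independent of the $\xi_i$. Since $\ip xu\ge1-r^2/2$ on $\cT$,
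\[
\sign(\xi_i)\ip{a_i}x\ge b_i+\ip{g_i}{Px}.
\]
Let $\cT_0=P\cT\subset\cB(0,r)$ and $\cT_i=\{v\in\cT_{i-1}:\ip{g_i}v>-b_i\}$. If $\cT_m$ is nonempty, some $x\in\cT$ has the signs of $u$.

Conditionally on the earlier rows and on $\xi_i$, Lemma~\ref{lem:cut} bounds the mean of $w(\cT_{i-1})^2-w(\cT_i)^2$ by $r^2\Phi(b_i/r)$. For $r\le1$, we have $\Phi(b_i/r)\le Ce^{-\xi_i^2/(16r^2)}$. For $1<r\le2$, we have $\Phi(b_i/r)\le C(1+|\xi_i|)^3$. In both cases, $\E\Phi(b_i/r)\le Cr$. The decrements are nonnegative, and their sum is $w(P\cT)^2$ when $\cT_m$ is empty. Hence, $p\,w(P\cT)^2\le Cr^3m$.

Considering a single point of $\cT$ gives $p\le rm/2$ by \eqref{eq:geo}. These two bounds and $w(\cT)\le w(P\cT)+r$ prove the lemma.
\end{proof}

\subsection{Effect of One Measurement on the Entropy}
\begin{lemma}\label{lem:pairs}
Let $(x_j,x_j')$, $1\le j\le N$, be pairs of unit vectors with $\|x_j-x_j'\|\le r$ and $\|x_j-x_l\|>64r$ for $j\ne l$. The probability that every pair is separated by some row of $A$ is at most $Crm/\log(1+N)$.
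\end{lemma}
\begin{proof}
We first claim that, for $q$ above a universal constant,
\begin{equation}\label{eq:all}
\PP\{\text{one Gaussian row $a$ separates $q$ given pairs}\}\le Cr/\log^2q .
\end{equation}
Here $r<1/32$, since there are at least two pairs. Put $t=\log q$ and $\beta=\sqrt{8\log t}$. Select $J$ of the $q$ pairs, label them $1,\ldots,J$, and let $d_j$ be the distance from $x_j$ to the span of $x_1,\ldots,x_{j-1}$. Write $x_j'=x_j+rv_j$ and $\xi=\ip a{x_1}$. Let $V=\max_{j\le J}|\ip a{Pv_j}|$, where $P$ projects onto $x_1^\perp$. Then, $V$ is independent of $\xi$.

If all the pairs are separated, then $|\ip a{x_j}|\le r|\ip a{v_j}|\le r(|\xi|+V)$ for all $j\le J$. The case $j=1$ gives $|\xi|\le V$, so $|\ip a{x_j}|\le2rV$ for all $j\le J$. The part of this event with $V>\beta$ has probability at most $2r\E[V1_{\{V>\beta\}}]\le2rJe^{-\beta^2/2}$. For the part with $V\le\beta$, we reveal the $\ip a{x_j}$ in order. Their conditional standard deviations are $d_j$, and a centered Gaussian gives the most mass to a symmetric interval. The probability in \eqref{eq:all} is thus at most
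\begin{equation}\label{eq:GS}
2rJt^{-4}+2r\beta\prod_{j=2}^J\PP\{|g|\le2r\beta/d_j\}.
\end{equation}

Fix $x_1$. If another of the $q$ points is at distance at least $rt^3$ from its span, we take $J=2$, and \eqref{eq:GS} is at most $Cr/t^2$. Otherwise, all $q$ points lie in the two balls $\cB(\pm x_1,2rt^3)$. If they were all within $16r$ of a subspace of dimension $k$, their projections onto it would be $32r$-separated. The volume bound would then give $e^t\le2(1+t^3)^k$, which fails for $k\le\lceil\sqrt t\rceil$ and large $t$. Hence, we can greedily select $J=\lceil\sqrt t\rceil$ points with $d_j>16r$. Each factor in \eqref{eq:GS} is at most $\PP\{|g|\le\beta/8\}\le1-ct^{-1/8}$, so the product is at most $\exp(-ct^{3/8})$. This proves \eqref{eq:all}.

Now suppose that $Z\ge1$ pairs are unseparated so far, and $Z'$ of them remain after one more row. Let $Y=\log\frac{1+Z}{1+Z'}$ and $F=1-Z'/Z$. Then, $\E F\le r/2$ and $Y\le-\log(1-F)$. For a constant $t_0\ge1$, this gives $\E\min(Y,t_0)\le2t_0\E F\le t_0r$.

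For $t_0\le t<\log(1+Z)$, choose $q=\lfloor e^t/2\rfloor\le Z$ of the $Z$ pairs uniformly without replacement. If $Y>t$, then $Z'/Z<e^{-t}$, so all the chosen pairs are separated with conditional probability at least $1/2$. For large $t_0$, \eqref{eq:all} gives $\PP\{Y>t\}\le Cr/t^2$. Integrating, we obtain $\E Y\le Cr$.

The values of $Y$ for the $m$ rows are nonnegative, and they add up to $\log(1+N)$ if every pair is separated. Markov's inequality completes the proof.
\end{proof}

\subsection{The Converse Bound}
We show that any compact subset $\cS$ of the sphere with $\cS_r\ne\emptyset$ satisfies
\begin{equation}\label{eq:conv}
p:=\PP\{E_m(\cS)<r/2\}\le\frac{Crm}{D(\cS_r,r)}.
\end{equation}
Let $R=128r$, $x\in\cS_r$, and $x'\in\cS_r(x)$. Every point of $\cT=\cS_r\cap\cB(x,R)$ is at distance at least $r/2$ from $x$ or from $x'$. This writes $\cT$ as a union of two nonempty sets. We apply Lemma~\ref{lem:cell} to them with radius $130r$ and with $u=x$ and $u=x'$, respectively. Using Lemma~\ref{lem:gauss}(a) for the union and taking the supremum over $x$, we get
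\[
p\,\big(1+w_R(\cS_r)^2/R^2\big)\le Crm .
\]
Next, pair each point $x$ of an $R$-net of $\cS_r$ with a point of $\cS_r(x)$. Lemma~\ref{lem:pairs}, with $2r$ in place of $r$, gives $p\log N(\cS_r,R)\le Crm$. Hence, $p\,D(\cS_r,R)\le Crm$, and Lemma~\ref{lem:scale} yields \eqref{eq:conv}.

If $\cS$ is connected, each of its points has another point of $\cS$ at every distance up to $\diam(\cS)/2$. Thus, $\cS_{2\epsilon}=\cS$. Part (ii) follows from \eqref{eq:conv} with $r=2\epsilon$ and Lemma~\ref{lem:scale}.

\subsection{The Achievability Bound}
In this step, $\cS$ is any nonempty compact subset of the sphere, $\epsilon\le1$, and $D(\cS,\epsilon)\le\epsilon m$. In particular, $\epsilon m\ge1$. Let $\cN$ be an $\epsilon$-net, so that $|\cN|\le e^{\epsilon m}$, and let $\bar x\in\cN$ be a nearest net point to $x$. We define
\[
\cH=\Big\{\frac{x-x'}{\|x-x'\|+\epsilon}:x,x'\in\cS\Big\},\qquad
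I(x,t)=\big\{i:|\ip{a_i}x|\le t\text{ or $a_i$ separates $x$ and $\bar x$}\big\}.
\]
Let $\mathcal U$ consist of the vectors $(x-\bar x)/\epsilon$ and the normalized differences of distinct net points. It is a union of at most $2e^{2\epsilon m}$ subsets of the unit ball, each of width at most $\sqrt{\epsilon m}$. Since $\cH\subset4\operatorname{conv}(\mathcal U\cup-\mathcal U)$, Lemma~\ref{lem:gauss}(a) gives
\begin{equation}\label{eq:wH}
w(\cH)\le C\sqrt{\epsilon m}.
\end{equation}

\begin{lemma}\label{lem:band}
With probability at least $1-Ce^{-\epsilon m}$, for all $x,x'\in\cS$, $h\in\cH$, and $t\ge\epsilon$,
\begin{gather}
\|Ah\|^2\le Cm,\qquad \sum_{i\in I(x,t)}\big(1+\ip{a_i}h^2\big)\le Ctm,\label{eq:band}\\
|\dH(x,x')-\ds(x,x')|\le C\big(\sqrt{\epsilon\,\ds(x,x')}+\epsilon\big).\label{eq:local}
\end{gather}
\end{lemma}
\begin{proof}
For $\nu\in[0,\infty)^m$, with absolute values and positive parts taken entrywise,
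\[
\|(|Ah|-\nu)_+\|=\sup_{\|v\|\le1}\big(\ip v{Ah}-\ip\nu{|v|}\big).
\]
We compare this process in $(v,h)$ with $\sqrt2\ip gh+\sqrt2\ip{g'}v-\ip\nu{|v|}$, where $g'$ is an independent standard Gaussian vector. Lemma~\ref{lem:gauss}(c) applies because $\|vh^{\mathsf T}-v'h'^{\mathsf T}\|_F\le\|v-v'\|+\|h-h'\|$ on the unit balls. Also, $\E(\sqrt2|g'_i|-\nu_i)_+^2\le Ce^{-\nu_i}$. By \eqref{eq:wH} and Gaussian concentration, for $t\ge\epsilon$ and with probability at least $1-e^{-3tm}$,
\begin{equation}\label{eq:soft}
\sup_{h\in\cH}\|(|Ah|-\nu)_+\|\le C\sqrt{tm}+C\Big(\sum_ie^{-\nu_i}\Big)^{1/2}.
\end{equation}
The same holds for any orthogonal projection of $\cH$. Taking $\nu=0$ and $t=1$ gives the first bound in \eqref{eq:band}.

For $p\in\cN$, put $\xi_i=\ip{a_i}p$ and $e_i(h)=\big(1+|\ip{a_i}h|-|\xi_i|/(4t)\big)_+$. We claim that
\begin{equation}\label{eq:e}
\|e(h)\|^2\le Ctm\qquad\text{for all }p\in\cN,\ h\in\cH,\ t\ge\epsilon .
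\end{equation}
For $t>1/8$, this follows from $\|Ah\|^2\le Cm$. For $t\le1/8$, let $P$ project onto $p^\perp$ and put $\nu_i=|\xi_i|/(16t)$. Since $|\ip{a_i}h|\le|\xi_i|+|\ip{a_i}{Ph}|$,
\[
e_i(h)\le(1-\nu_i)_++\big(|\ip{a_i}{Ph}|-\nu_i\big)_+ .
\]
We have $(1-\nu_i)_+^2\le e^{-\nu_i}$ and $\E e^{-\nu_i}\le Ct$. By Lemma~\ref{lem:bern}, $\sum_ie^{-\nu_i}\le Ctm$ with probability at least $1-2e^{-3tm}$. As $AP$ is independent of $\nu$, \eqref{eq:soft} proves \eqref{eq:e} for fixed $p$ and $t$ with probability at least $1-3e^{-3tm}$. A union bound over $p\in\cN$ and $t=2^j\epsilon$, $j\ge0$, costs at most $Ce^{-\epsilon m}$. Monotonicity in $t$ extends the claim to all $t\ge\epsilon$.

Now let $p=\bar x$ and $h'=(x-p)/(\|x-p\|+\epsilon)\in\cH$. For $i\in I(x,t)$,
\[
|\xi_i|\le t+|\ip{a_i}{x-p}|\le t+2t|\ip{a_i}{h'}|\le t+|\xi_i|/2+2te_i(h').
\]
Hence, $|\xi_i|/(4t)\le1/2+e_i(h')$, and so $1/2+|\ip{a_i}h|\le e_i(h)+e_i(h')$. Squaring and summing proves the second bound in \eqref{eq:band}.

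In particular, $\dH(x,\bar x)\le C\epsilon$ for all $x\in\cS$. Lemma~\ref{lem:bern} with $\ell=3\epsilon$ and a union bound give \eqref{eq:local} for pairs of net points. The triangle inequality extends it to $\cS$.
\end{proof}

By \eqref{eq:local} and \eqref{eq:geo}, points with identical signs are within $C_0\epsilon$ of each other, for a universal $C_0\ge1$. To prove part (i), we apply this at scale $\epsilon'=\epsilon/(2C_0)$. If $m\ge CD(\cS,\epsilon)/\epsilon$ with $C$ large, Lemma~\ref{lem:scale} gives $D(\cS,\epsilon')\le\epsilon'm$, as required. This argument proves part (i) for every compact set and every $\epsilon\le2$. \hfill\qed

\section{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:opt}}\label{app:alg}
We may assume $\epsilon\le1$. We keep the notation of the preceding subsection and work on the event of Lemma~\ref{lem:band}. For a small universal constant $c_1\le10^{-3}$, let
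\[
\sigma_*=\frac{3(\epsilon+\tau)}{c_1\lambda^2}+200\sqrt\delta .
\]
Consider a step with $\sigma=\sigma_k\ge\sigma_*$, and put $\ell=c_1\lambda^2\sigma$. Then, $3(\epsilon+\tau)\le\ell\le c_1\sigma$.

\subsection{Mean of the Update}
For unit vectors $p$ and $q$, define
\[
F(p,q)=\frac1m\sum_i\eta_i\sign\ip{a_i}p\,\psi_\sigma(\ip{a_i}q)\,a_i,\qquad
\bar b(p,q)=(1-\sigma^2)q+\frac{\sqrt{\pi/2}}\lambda\,\E F(p,q).
\]
The standard Gaussian density multiplied by $\psi_\sigma(\ip aq)$ is $\sigma$ times the centered Gaussian density with covariance $\Sigma=I-(1-\sigma^2)qq^{\mathsf T}$. Write $\kappa=\ip pq$ and $\omega^2=p^{\mathsf T}\Sigma p=\sigma^2+(1-\sigma^2)(1-\kappa^2)$. Then, $\E F(p,q)=\lambda\sigma\sqrt{2/\pi}\,\Sigma p/\omega$, and
\[
\bar b(p,q)-p=(1-\sigma^2)(1-\kappa)q-(1-\sigma/\omega)\Sigma p .
\]
We have $1-\kappa=\|p-q\|^2/2$, $\|\Sigma p\|\le\omega$, and $0\le\omega-\sigma\le(1-\sigma^2)\|p-q\|^2/(2\sigma)$. Therefore,
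\begin{equation}\label{eq:bias}
\|\bar b(p,q)-p\|\le(1-\sigma^2)\|p-q\|^2/\sigma .
\end{equation}

\subsection{Uniform Deviation of the Update}
The function $\phi=\sqrt{\psi_\sigma}$ is $(1/\sigma)$-Lipschitz, and
\begin{equation}\label{eq:W}
\sum_i\phi(\ip{a_i}u)\big(1+\ip{a_i}h^2\big)\le C\sigma m\qquad\text{for all }u\in\cS,\ h\in\cH .
\end{equation}
For $\sigma=1$, this follows from the first bound in \eqref{eq:band}. For $\sigma\le1/2$, it follows from the second bound and $\phi(v)\le\sum_{j\ge1}e^{-3(j-1)^2/16}1_{\{|v|\le j\sigma\}}$.

Fix $p,q\in\cN$, and let $V$ be their span. For a unit vector $v$, we have $\E\psi_\sigma(\ip aq)|\ip av|^j\le\sigma\E|g|^j\le j!\,\sigma$. Lemma~\ref{lem:bern}, applied to an orthonormal basis of $V$, bounds the component of $F-\E F$ in $V$ by $C\sqrt{\sigma\ell}$.

Conditionally on $\eta$ and on the components of the rows in $V$, the component of $F$ in $V^\perp$ is a standard Gaussian vector multiplied by $m^{-1}(\sum_i\psi_\sigma(\ip{a_i}q)^2)^{1/2}$. By \eqref{eq:W}, this factor is at most $C\sqrt{\sigma/m}$. Using \eqref{eq:wH} and Gaussian concentration, we obtain
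\begin{equation}\label{eq:netdev}
\sup_{h\in\cH}\ip{F(p,q)-\E F(p,q)}h\le C\sqrt{\sigma\ell}
\end{equation}
outside a further event of probability $Ce^{-\ell m}$. The values of $\ell$ form a geometric sequence and are at least $3\epsilon$. Hence, a union bound over $p$, $q$, and $\sigma_k\ge\sigma_*$ costs at most $Ce^{-\epsilon m}$.

Now let $p$ and $q$ be the net points assigned to $x^*$ and $x_k$. We compare $m^{-1}\sum_iy_i\psi_\sigma(\ip{a_i}{x_k})\ip{a_i}h$ with $\ip{F(p,q)}h$. At most $(\tau+C\epsilon)m$ of the $y_i$ differ from $\eta_i\sign\ip{a_i}p$. By the Cauchy--Schwarz inequality and \eqref{eq:W}, replacing them changes the expression by at most $C\sqrt{\sigma(\tau+\epsilon)}$. Next, for some $h'\in\cH$,
\[
|\psi_\sigma(\ip{a_i}{x_k})-\psi_\sigma(\ip{a_i}q)|\le\frac{2\epsilon}\sigma|\ip{a_i}{h'}|\big(\phi(\ip{a_i}{x_k})+\phi(\ip{a_i}q)\big).
\]
By \eqref{eq:W}, replacing $x_k$ with $q$ changes the expression by at most $C\epsilon$. Combining these bounds with \eqref{eq:bias} and \eqref{eq:netdev} gives, for small enough $c_1$,
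\begin{equation}\label{eq:Gamma}
\Gamma:=\sup_{h\in\cH}\ip{b_k-x^*}h
\le\|\bar b(p,q)-p\|+2\epsilon+\frac{C\sqrt{\sigma\ell}}\lambda
\le(1-\sigma^2)\frac{\|p-q\|^2}\sigma+\frac\sigma{1000}.
\end{equation}

\subsection{Contraction and the Final Error}
Suppose that $k=0$ or $\|x_k-x^*\|\le\sigma/16$. In the first case $\sigma=1$, and in the second $\|p-q\|\le\sigma/15$. Either way, \eqref{eq:Gamma} gives $\Gamma\le\sigma/180$. Let $R=\|x_k^+-x^*\|$. Comparing the cost \eqref{eq:cost} at $x_k^+$ and $x^*$ gives
\[
R^2\le2\ip{b_k-x^*}{x_k^+-x^*}+\delta\le2\Gamma(R+\epsilon)+\delta .
\]
Therefore, $R\le3\Gamma+\epsilon+\sqrt\delta\le\sigma/32$. The step is accepted, and $\|x_{k+1}-x^*\|\le\sigma_{k+1}/16$.

Let $k_*$ be the first index with $\sigma_{k_*}<\sigma_*$. Since $\epsilon\ge1/m$, we have $k_*\le\lceil\log_2m\rceil$. By induction, $\|x_{k_*}-x^*\|\le2\sigma_{k_*}$, which also holds if $k_*=0$. The acceptance rule limits all later movement to $4\sigma_{k_*}$. Thus, $\|\hat x-x^*\|\le6\sigma_*$, which proves \eqref{eq:alg}.

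For a fixed $x^*\notin\cS$, let $x$ be a nearest point of $\cS$. By Lemma~\ref{lem:bern}, $\dH(x,x^*)\le C(\|x-x^*\|+\epsilon)$ with probability at least $1-2e^{-\epsilon m}$. We count these rows as adversarial flips and apply \eqref{eq:alg} to $x$. \hfill\qed

\subsection{Proof of Corollary~\ref{cor:opt}}
Some $r\le2\epsilon_m$ satisfies $D(\cS,r)\le rm$. By Lemma~\ref{lem:scale}, every $\epsilon\ge10\epsilon_m$ then satisfies $D(\cS,\epsilon)\le\epsilon m$. Since $m\epsilon_m\ge1$ and $\hat x\in\cS$, Theorem~\ref{thm:alg} with $\epsilon=C\epsilon_m$ gives the upper bound with probability at least $0.99$.

For the lower bound, take $\epsilon=c\min\{\epsilon_m,\diam(\cS)\}$ with $c$ small. Then, $D(\cS,\epsilon)\ge D(\cS,\epsilon_m/2)/5>m\epsilon_m/10$. Theorem~\ref{thm:main}(ii) gives $E_m(\cS)\ge\epsilon$ with probability at least $0.99$. If $\tau>0$, also fix two points of $\cS$ at distance $\min\{\tau/50,\diam(\cS)\}$. By Markov's inequality, they are separated by at most $\tau m$ rows with probability at least $0.99$. In that case, one observation $y$ satisfies \eqref{eq:model} for both. These two obstructions give the bound $ce^*$. \hfill\qed

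\section{Proof of Theorem~\ref{thm:sets}}\label{app:sets}
The converse in part (i) follows from \eqref{eq:conv}, at a scale $r$ that attains at least half of the supremum. The converse in part (ii) follows in the same way from Lemma~\ref{lem:cell}, with $u=x$, $\cT=\cS_r(x)$, and radius $2r$.

For achievability in part (i), any two points at distance at least $\epsilon$ have their distance in $[r,2r]$ for some $r=2^j\epsilon$, $j\ge0$. Both points then belong to $\cS_r$. We apply Theorem~\ref{thm:main}(i), which was proved for all compact sets, to each nonempty $\cS_r$ at scale $r$. The failure probabilities are at most $Ce^{-crm}$. Since $D\ge1$, the hypothesis makes $rm$ exceed a large constant at each of these scales, so the probabilities add up to at most $0.01$.

For part (ii), we apply the same argument to $\cS_r(x)\cup\{x\}$. By Lemma~\ref{lem:gauss}(a) and (b), this set satisfies $D(\cS_r(x)\cup\{x\},r)\le C(1+w(\cS_r(x))^2/r^2)$. \hfill\qed

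\section{Proof of Theorem~\ref{thm:emb}}\label{app:emb}
In both parts, $\cN$ is a $t$-net of $\cS$ and $\bar x$ is a nearest net point to $x$. On $\cN$, we have $\rho_t(p,q)=\sqrt{\|p-q\|}$. We also note that $\gamma_2(\cS,\rho_t)$ is nonincreasing in $t$.

\subsection{Upper Bound on the Distortion}
Let $t>t_m$, so that $\gamma_2(\cS,\rho_t)\le t\sqrt m$. As $\gamma_2$ is at least the diameter and $\Lambda\ge1/m$, this forces $tm\ge1$. Lemma~\ref{lem:chain}(b) gives $\log|\cN|\le Ctm$. Within a ball of radius $t$, we have $\|x-x'\|\le\sqrt{2t}\,\rho_t(x,x')$. Lemma~\ref{lem:chain}(a) therefore gives $w_t(\cS)^2\le Ct^3m$, and so $D(\cS,t)\le Ctm$.

By Lemma~\ref{lem:scale}, $D(\cS,\epsilon)\le\epsilon m$ for every $\epsilon\ge Ct$. For such $\epsilon$, \eqref{eq:local} shows that $\sup_x\dH(x,\bar x)\le C\epsilon$ with probability at least $1-Ce^{-\epsilon m}$; this is trivial if $\epsilon>1$. Integration over $\epsilon$ gives $\E\sup_x\dH(x,\bar x)\le Ct$.

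For $p,q\in\cN$, let $f_{p,q}(a)$ indicate that $a$ separates $p$ and $q$. Then, $f_{p,p}=0$ and $\|f_{p,q}-f_{p',q'}\|_{L^2}\le\rho_t(p,p')+\rho_t(q,q')$. By Lemma~\ref{lem:chain}(c) and (d), the expected distortion on $\cN$ is at most $Ct$. The triangle inequality gives $\E\Delta_m\le Ct$, and $\Delta_m\le1$ always holds.

\subsection{Lower Bound on the Distortion}
Write $\mu=\E\Delta_m$. The number of rows separating the two points in the hypothesis is binomial, with variance $v\ge cm\Lambda\ge c$. Its fourth central moment is at most $3v^2+v$, so H\"older's inequality bounds its mean absolute deviation below by $c\sqrt v$. Hence,
\begin{equation}\label{eq:mu}
\mu\ge c\sqrt{\Lambda/m}\ge c/m .
\end{equation}
Let $t=C_2\mu$ for a large universal constant $C_2$. If $t>1/10$, there is nothing to prove. Otherwise, it suffices to show $\gamma_2(\cS,\rho_t)\le Ct\sqrt m$, since this implies $t_m\le Ct$.

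We first bound the local width. Fix $x\in\cS$ and a unit vector $u$ with $\|u-x\|=20t$; the point $u$ need not lie in $\cS$. By \eqref{eq:mu}, $tm$ is large. The inequalities of Chebyshev and Markov show that $\dH(x,u)\ge3t$ and $\Delta_m\le t$ hold together with probability at least $0.8$. On this event, every $x'\in\cS\cap\cB(x,t)$ has $\dH(x,x')\le3t/2$, so none of them has the signs of $u$. Lemma~\ref{lem:cell} with radius $21t$ gives
\begin{equation}\label{eq:wt}
w_t(\cS)^2\le Ct^3m .
\end{equation}

We next treat the net. Fix $x_0\in\cS$, and let $v(x)\in\{0,1\}^m$ indicate the rows separating $x$ and $x_0$. For independent uniform signs $\zeta_i$, symmetrization and \eqref{eq:mu} give
\[
\E\sup_{x\in\cS}\Big|\sum_i\zeta_iv_i(x)\Big|\le2m\mu+\Lambda\sqrt m/2\le Cm\mu .
\]
By Markov's inequality, we can fix $A$ such that $\Delta_m\le3\mu$ and the expectation over $\zeta$ alone is at most $Cm\mu$. Lemma~\ref{lem:BL} gives $v(x)=v'(x)+v''(x)$, where $\|v'(x)\|_1\le Cm\mu$ and $\gamma_2(v''(\cS),\|\cdot\|)\le Cm\mu$.

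For distinct $p,q\in\cN$, the vectors $v(p)$ and $v(q)$ differ in at least $m(\|p-q\|/\pi-3\mu)$ coordinates. In all but $Cm\mu$ of these, both $|v_i'(p)|$ and $|v_i'(q)|$ are at most $1/4$. The constant here does not depend on $C_2$, and $\|p-q\|>C_2\mu$. For large $C_2$, we thus have $\|v''(p)-v''(q)\|^2\ge m\|p-q\|/16$. By Lemma~\ref{lem:chain}(c) and (b),
\begin{equation}\label{eq:gnet}
\gamma_2(\cN,\rho_t)\le Ct\sqrt m,\qquad \log|\cN|\le Ctm .
\end{equation}

Finally, let $\mathcal R=\{x-\bar x:x\in\cS\}$. Lemma~\ref{lem:gauss}(a), \eqref{eq:wt}, and \eqref{eq:gnet} give $w(\mathcal R)\le Ct\sqrt{tm}$. Since
\[
\rho_t(x,x')\le\rho_t(\bar x,\bar x')+t^{-1/2}\|(x-\bar x)-(x'-\bar x')\|,
\]
Lemma~\ref{lem:chain}(c) and (a) yield $\gamma_2(\cS,\rho_t)\le C\gamma_2(\cN,\rho_t)+Ct^{-1/2}w(\mathcal R)\le Ct\sqrt m$. \hfill\qed

\end{document}
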